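\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Id}{Id}
\newcommand{\traj}{\mathbf{s}}
\newcommand{\Traj}{\mathcal{S}}
\newcommand{\absJ}{\mathcal{J}}
\newcommand{\pobs}{p_{\mathrm{obs}}}

\title{A Short Proof that the Extended Kalman Filter\\
is a Natural Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ollivier proved that the extended Kalman filter with fading memory
coincides with an online natural gradient descent over the trajectories
of a dynamical system, for observations in any exponential family.

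We derive this theorem from a single identity: the Kalman correction is
the updated covariance times the score, whatever the value of the
observation. Evaluated at the actual observation, the identity matches the
state estimates. Multiplied by the score and averaged, it matches the
covariance with the inverse metric. The proof needs no matrix inversion
lemma and never computes the Fisher matrix. We also give a short proof of
the continuous-time theorem, for the Kalman--Bucy filter.
\end{abstract}

\paragraph{Overview.}
Suppose that a system $s_t=f(s_{t-1},u_t)$ is seen through random
observations $y_t$ whose law depends on $h(s_t,u_t)$. The extended Kalman
filter tracks the state together with a covariance $P_t$. The online
natural gradient \cite{Ama98} can fit the whole trajectory as a
statistical parameter, and tracks a metric $J_t$. Ollivier
\cite[Thm.~5]{Oll19} showed that for suitably matched rates, both produce
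the same state at every time, and $P_t$ is a multiple of $J_t^{-1}$
(Theorem~\ref{thm:main} below).

His proof goes through nine intermediate statements, which bring the two
algorithms to a common form. Its core consists of three results imported
from \cite[Prop.~6, Lemmas~9 and~10]{Oll18}: the state update is a
gradient step; the covariance update adds $H^\top R^{-1}H$ to $P^{-1}$
(the Woodbury identity); and $H^\top R^{-1}H$ is the Fisher matrix. The
first and last of these rest on computing the score and the Fisher matrix
of an exponential family in its mean parameter.

\bigskip

Our starting point is that the gain $K$ and the updated covariance $P$ do
not depend on the value of the new observation. So we may let this value
$y$ be random. Write $e(y)$ for the prediction error and $g(y)$ for the
score, i.e., the gradient of the log-likelihood. One line of algebra
gives
\[
K\,e(y)=P\,g(y)\qquad\text{for all }y.
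\]
At $y=y_t$, this is the state update. Now multiply by $g(y)^\top$ and
average. On the left, correlating with the score differentiates the mean,
which gives $KH$. On the right stands $P$ times the Fisher matrix, by
definition of the latter. Since the filter multiplies its covariance by
$\Id-KH$, this is the metric update.

Thus the metric update is a moment of the state update, and needs no
computation of its own. The Woodbury identity and the formulas for the
score and the Fisher matrix all drop out. What remains is the chain rule,
which accounts for the dynamics. The whole proof is in
Section~\ref{sec:proof}.

\paragraph{Related work.}
The definitions and both theorems below come from \cite{Oll19}, which
builds on the static case $f=\Id$ of \cite{Oll18}. So does the idea that
the transition step of the filter is a change of chart. We know of no
other proof of the theorems for trajectories. Later derivations concern
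static parameters or the observation step alone, e.g.,
\cite[Prop.~4.2]{JCM24}, \cite{Liu26} and \cite[\S4.2]{AGCS26}. They
compute the gradient and the curvature term explicitly, and then convert
between the gain and information forms of the filter. Filters for
exponential families had been written in terms of scores and information
matrices by Fahrmeir \cite{Fah92}.

Our ingredients are classical, and the contribution lies in the way they
are combined. The relation $KR=PH^\top$ and its link to the information
form are textbook material \cite{AM79}; the relation is also used in
\cite{Oll18,AGCS26}. The covariance of a statistic with the score is the
quantity behind the Cram\'er--Rao inequality, and linearity of the score in
the statistic is the equality case of that inequality \cite{Wij73}.

In continuous time, we keep the likelihood computation of \cite{Oll19}. We
shorten the geometric part by differentiating the inverse metric in one
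frozen chart.

\paragraph*{Notation conventions.}
Vectors are columns and $\partial a/\partial b$ is a Jacobian matrix. The
gradient $\nabla$ of a real function is the transpose of its Jacobian. A
\emph{metric} $\absJ$ at a point of a manifold is a positive definite
quadratic form on the tangent space. Its \emph{matrix in a chart} $\Phi$
is the symmetric matrix $J$ such that
$\absJ(v)=(\dd\Phi\,v)^\top J\,(\dd\Phi\,v)$.

\section{The Natural Gradient in Charts}

We restate \cite[Def.~2]{Oll19}.

\begin{defi}[Online natural gradient]
\label{def:ng}
Let $p_t(y|\vartheta)$, $t\geq1$, be statistical models depending smoothly
on a point $\vartheta$ of a manifold, and let $\Phi_t$ be charts. The
algorithm updates a point $\vartheta_{t-1}$ and a metric $\absJ_{t-1}$ at
that point as follows. Let $\theta$ and $J$ be their expressions in the
chart $\Phi_t$, and let
$g(y):=\nabla_\theta\ln p_t(y|\Phi_t^{-1}(\theta))$ be the score. Given
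the observation $y_t$, set
\begin{align}
J_t&:=(1-\gamma_t)J+\gamma_t\,\E[gg^\top],\label{eq:ngJ}\\
\theta_t&:=\theta+\eta_tJ_t^{-1}g(y_t),\label{eq:ngtheta}
\end{align}
where $\E$ averages over $y\sim p_t(\cdot|\vartheta_{t-1})$. Then
$\vartheta_t:=\Phi_t^{-1}(\theta_t)$, and $\absJ_t$ is the metric at
$\vartheta_t$ with matrix $J_t$ in the chart $\Phi_t$.
\end{defi}

\section{The Kalman Filter with Fading Memory}
\label{sec:kalman}

Observations follow an exponential family, with densities
$\exp(\beta^\top T(y))/Z(\beta)$ with respect to a reference measure
$\lambda$. The conventions are the usual ones. The parameter $\beta$ lies
in the interior of the set where $Z$ is finite, so that the total mass and
the moments of $T$ may be differentiated under the integral sign
\cite[Ch.~2]{Bro86}. No nonzero linear combination of the components of
$T$ is $\lambda$-a.e.\ constant, that is, the covariance matrix of $T$ is
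positive definite. The family is smoothly parameterized by its mean
$\hat y=\E\,T$, and is then written $\pobs(y|\hat y)$. For Gaussian noise
of known covariance, $T(y)=y$.

Fix smooth functions $f$ and $h$, inputs $u_t$, and weights
$\alpha_t\geq0$. The filter of \cite[Defs.~3--4]{Oll19} is the following.

\begin{defi}[Pure fading-memory extended Kalman filter]
\label{def:ekf}
Given $s_{t-1}\in\R^n$ and $P_{t-1}$, let
$F:=\frac{\partial f}{\partial s}(s_{t-1},u_t)$. The transition step is
\begin{equation}
\label{eq:trans}
s_{t|t-1}:=f(s_{t-1},u_t),\qquad M:=(1+\alpha_t)FP_{t-1}F^\top.
\end{equation}
Let $\hat y_t:=h(s_{t|t-1},u_t)$ and
$H:=\frac{\partial h}{\partial s}(s_{t|t-1},u_t)$. Let
$e(y):=T(y)-\hat y_t$ and $R:=\E[ee^\top]$, where $\E$ averages over
$y\sim\pobs(\cdot|\hat y_t)$. The observation step is
\begin{align}
K&:=MH^\top(HMH^\top+R)^{-1},\label{eq:K}\\
P_t&:=(\Id-KH)M,\label{eq:P}\\
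s_t&:=s_{t|t-1}+Ke(y_t).\label{eq:s}
\end{align}
\end{defi}

Here $M$ is the predicted covariance, usually denoted $P_{t|t-1}$.

\section{Statement of the Theorem}

\paragraph{Notation for trajectories.}
Let $\Traj$ be the manifold of sequences $\traj=(\traj_t)_{t\geq0}$ with
$\traj_t=f(\traj_{t-1},u_t)$, parameterized by $\traj_0\in\R^n$. Put
\[
\Phi_t(\traj):=\traj_t,\qquad
p_t(y|\traj):=\pobs\bigl(y\,|\,h(\traj_t,u_t)\bigr).
\]

As in \cite{Oll19}, the statement presupposes that the algorithms are
defined: the $\Phi_t$ are charts, the iterates stay in their ranges, and
the predictions are admissible mean parameters. The first two conditions
hold when each $f(\cdot,u_t)$ is a diffeomorphism.
Appendix~\ref{sec:noninv} deals with arbitrary smooth $f$.

\begin{thm}[{\cite[Thm.~5]{Oll19}}]
\label{thm:main}
Let $(y_t)_{t\geq1}$ be any observations. Run the filter from $(s_0,P_0)$.
Run the online natural gradient on $\Traj$ in the charts $\Phi_t$, from the
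trajectory $\traj^0$ issued from $s_0$, with a metric whose matrix in
$\Phi_0$ is $J_0$. Denote its iterates by $\traj^t$. Suppose that
$\eta_0>0$ and, for $t\geq1$,
\begin{equation}
\label{eq:rates}
P_0=\eta_0J_0^{-1},\qquad\gamma_t=\eta_t,\qquad
\frac1{\eta_t}=\frac1{(1+\alpha_t)\eta_{t-1}}+1.
\end{equation}
Then for all $t\geq0$,
\[
\Phi_t(\traj^t)=s_t\qquad\text{and}\qquad P_t=\eta_tJ_t^{-1}.
\]
\end{thm}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection{The Kalman Correction as a Random Variable}

\begin{lem}
\label{lem:key}
In one step of the filter, let $g(y)$ be the value of
$\nabla_s\ln\pobs(y|h(s,u_t))$ at $s=s_{t|t-1}$. Then
\[
Ke(y)=P_t\,g(y)\quad\text{for all }y,
\qquad\text{and}\qquad KH=P_t\,\E[gg^\top].
\]
\end{lem}

\begin{proof}
Write $p_s:=\pobs(\cdot|h(s,u_t))$. Differentiating
$\int p_s\,\dd\lambda=1$ and $\int Tp_s\,\dd\lambda=h(s,u_t)$ at
$s=s_{t|t-1}$ gives $\E g=0$ and $\E[Tg^\top]=H$. Hence
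\begin{equation}
\label{eq:cov}
\E[eg^\top]=H.
\end{equation}
Since $\ln p_s(y)$ is an affine function of $T(y)$, so is $g(y)$. As $g$
and $e$ both have mean zero, $g=Be$ for some matrix $B$ independent of
$y$.

By \eqref{eq:K} we have $KHMH^\top+KR=MH^\top$. With \eqref{eq:P} and
\eqref{eq:cov}, this yields
\[
KR=(\Id-KH)MH^\top=P_t\,\E[ge^\top]=P_tBR.
\]
Cancelling $R$ gives $K=P_tB$, so $Ke=P_tg$. Multiply this on the right by
$g^\top$ and average: by \eqref{eq:cov}, $KH=P_t\,\E[gg^\top]$.
\end{proof}

\subsection{The Induction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claim holds at time $0$. Assume it at time $t-1$, with $J_{t-1}$
positive definite, and let $\theta$ and $J$ be as in
Definition~\ref{def:ng}.

By definition of a trajectory, $\Phi_t=f(\cdot,u_t)\circ\Phi_{t-1}$.
Evaluating at $\traj^{t-1}$ gives $\theta=s_{t|t-1}$, so $g$ and $\E$ have
the same meaning in Definition~\ref{def:ng} and in Lemma~\ref{lem:key}.
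Differentiating at $\traj^{t-1}$ gives $\dd\Phi_t=F\,\dd\Phi_{t-1}$, so
$F$ is invertible and $J_{t-1}=F^\top JF$. Thus \eqref{eq:trans} reads
$M=(1+\alpha_t)\eta_{t-1}J^{-1}$, that is, $M^{-1}=(1/\eta_t-1)J$ by
\eqref{eq:rates}. The metric update \eqref{eq:ngJ} becomes
\[
J_t/\eta_t=M^{-1}+\E[gg^\top],
\]
which is positive definite. Multiply on the left by $P_t$. By \eqref{eq:P}
and Lemma~\ref{lem:key},
\[
P_tJ_t/\eta_t=(\Id-KH)+KH=\Id.
\]
So $P_t=\eta_tJ_t^{-1}$. By \eqref{eq:ngtheta}, Lemma~\ref{lem:key} and
\eqref{eq:s}, it follows that
\[
\Phi_t(\traj^t)=s_{t|t-1}+P_t\,g(y_t)=s_{t|t-1}+Ke(y_t)=s_t.\qedhere
\]
\end{proof}

\section{Continuous Time: the Kalman--Bucy Filter}

Consider now, on a bounded time interval starting at $0$, the model
\[
\dot s_t=f(s_t,u_t),\qquad y_t=h(s_t,u_t)+W_t,
\]
where $W$ is a white noise with positive definite covariance $R_t$. The
functions $u_t$, $R_t$ and $\alpha_t\geq0$ are continuous. Both algorithms
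are run on a given continuous observation path $(y_t)$. With $F_t$ and
$H_t$ the Jacobians of $f$ and $h$ with respect to $s$ at $(s_t,u_t)$, the
\emph{pure fading-memory extended Kalman--Bucy filter} is
\begin{align}
\dot s_t&=f(s_t,u_t)+P_tH_t^\top R_t^{-1}\bigl(y_t-h(s_t,u_t)\bigr),
\label{eq:kbs}\\
\dot P_t&=F_tP_t+P_tF_t^\top+\alpha_tP_t-P_tH_t^\top R_t^{-1}H_tP_t.
\label{eq:kbP}
\end{align}

\paragraph{The natural gradient flow.}
Let $\Traj$ be the manifold of solutions of $\dot s_t=f(s_t,u_t)$ issued
from an open set of initial states, all assumed to exist on the whole
interval. Each $\Phi_t\colon\traj\mapsto\traj_t$ is a chart, because the
flow is a diffeomorphism onto its image. Let $L_t(\traj)$ be the
log-density of the observations on $[0;t]$ with respect to the law of
$W$, and let $\mathcal I_t(\traj)$ be the associated Fisher form. Put
$\ell_t:=\partial_tL_t$ and $j_t:=\partial_t\mathcal I_t$.

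\begin{defi}[{\cite[Defs.~15--16]{Oll19}}]
The continuous-time online natural gradient is a curve $\traj^t$ in
$\Traj$, with a metric $\absJ_t$ at $\traj^t$, such that
\begin{equation}
\label{eq:cng}
\frac{\dd\traj^t}{\dd t}=\eta_t\,\absJ_t^{-1}\,\dd\ell_t(\traj^t),\qquad
\frac{D^t\absJ_t}{\dd t}=\gamma_t\bigl(j_t(\traj^t)-\absJ_t\bigr).
\end{equation}
Here $D^\tau$ is the covariant derivative of the chart $\Phi_\tau$: it
differentiates the matrix of a tensor in that chart, with $\tau$ held
fixed.
\end{defi}

\begin{thm}[{\cite[Thm.~17]{Oll19}}]
\label{thm:cont}
Let $J_t$ be the matrix of $\absJ_t$ in the chart $\Phi_t$. Suppose that
$\Phi_0(\traj^0)=s_0$, that $\eta_0>0$, and that
\[
P_0=\eta_0J_0^{-1},\qquad\gamma_t=\eta_t,\qquad
\dot\eta_t=\alpha_t\eta_t-\eta_t^2.
\]
Then, as long as the natural gradient is defined, the Kalman--Bucy filter
started at $(s_0,P_0)$ is given by $s_t=\Phi_t(\traj^t)$ and
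$P_t=\eta_tJ_t^{-1}$.
\end{thm}

\section{Proof for Continuous Time}

We use two standard facts on white noise. First, for deterministic
continuous $a$, the integral $\int_0^ta_r^\top W_r\,\dd r$ is a centered
Gaussian of variance $\int_0^ta_r^\top R_ra_r\,\dd r$; this defines $W$.
Second, for deterministic continuous $m$, the law of $m+W$ on $[0;t]$ has
log-density $\int_0^tm_r^\top R_r^{-1}(y_r-\frac12m_r)\,\dd r$ with
respect to that of $W$ (the Cameron--Martin formula \cite{CM44}).

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Define $s_t:=\Phi_t(\traj^t)$ and $P_t:=\eta_tJ_t^{-1}$. The system
\eqref{eq:kbs}--\eqref{eq:kbP} is locally Lipschitz in $(s,P)$, so by
uniqueness it is enough to check it at an arbitrary time $\tau$. We work
in the fixed chart $\Phi_\tau$, with coordinate $\theta$. Let $\theta_t$
and $A_t$ be the expressions of $\traj^t$ and $\absJ_t$ in this chart, and
let $\varphi_t:=\Phi_t\circ\Phi_\tau^{-1}$ be the flow from time $\tau$ to
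time $t$.

Take $m_r:=h(\varphi_r(\theta),u_r)$ in the Cameron--Martin formula. The
score is
\[
\nabla_\theta L_t=\int_0^t(\partial_\theta m_r)^\top R_r^{-1}(y_r-m_r)\,\dd r.
\]
Under the model we have $y-m=W$, so
$\mathcal I_t=\int_0^t(\partial_\theta m_r)^\top R_r^{-1}
\partial_\theta m_r\,\dd r$ by the first fact (which also justifies the
differentiation, in mean square). Thus $\nabla\ell_t$ and $j_t$ are these
two integrands at $r=t$. Since $m_\tau=h(\theta,u_\tau)$, the equations
\eqref{eq:cng} at time $\tau$ are
\begin{equation}
\label{eq:frozen}
\dot\theta=\eta A^{-1}H^\top R^{-1}(y-h),\qquad
\dot A=\eta\,(H^\top R^{-1}H-A).
\end{equation}

Now let $G_t:=(\partial_\theta\varphi_t)(\theta_t)$. By the chain rule, as
in discrete time,
\[
s_t=\varphi_t(\theta_t),\qquad P_t=\eta_t\,G_tA_t^{-1}G_t^\top.
\]
At $t=\tau$ the map $\varphi_t$ is the identity, so its second derivative
in $\theta$ vanishes, while $\partial_t\varphi_t=f(\cdot,u_\tau)$. Hence
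$G=\Id$, $\dot G=F$ and $P=\eta A^{-1}$ at that time. The product rule and
\eqref{eq:frozen} give
\begin{align*}
\dot s&=f+\dot\theta=f+PH^\top R^{-1}(y-h),\\
\dot P&=FP+PF^\top+\dot\eta A^{-1}-\eta A^{-1}\dot AA^{-1}\\
&=FP+PF^\top+(\dot\eta+\eta^2)A^{-1}-PH^\top R^{-1}HP.
\end{align*}
Since $(\dot\eta+\eta^2)A^{-1}=\alpha\eta A^{-1}=\alpha P$, these are
\eqref{eq:kbs} and \eqref{eq:kbP}.
\end{proof}

{\small
\appendix
\section{Appendix: Non-Invertible Dynamics}
\label{sec:noninv}

This appendix is not needed for the theorems. Ollivier assumes invertible
dynamics in his proof, and remarks that the assumption is inessential. We
give a precise version of that remark.

Some reformulation is necessary. Take $f(s)=s^2$ and $h(s)=s$ on $\R$,
with Gaussian noise. From $s_0=1$, a very negative $y_1$ gives $s_1<0$, a
value that no trajectory takes at time $1$. From $s_0=0$ we get $P_1=0$,
which is not an inverse. So we write the natural gradient in terms of the
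current state $\theta_t$ and the inverse metric $C_t=J_t^{-1}$ alone. Let
$F$ be the Jacobian of $f(\cdot,u_t)$ at $\theta_{t-1}$, let $g$ be the
score at $f(\theta_{t-1},u_t)$, and put $I:=\E[gg^\top]$ and
$C:=FC_{t-1}F^\top$. For invertible dynamics $C=J^{-1}$, and
Definition~\ref{def:ng} reads
\begin{equation}
\label{eq:dual}
C_t=C\bigl((1-\gamma_t)\Id+\gamma_tIC\bigr)^{-1},\qquad
\theta_t=f(\theta_{t-1},u_t)+\eta_tC_t\,g(y_t).
\end{equation}

\begin{prop}
Let $f$ be any smooth map, and let the rates be as in
Theorem~\ref{thm:main}. If $\theta_0=s_0$ and $P_0=\eta_0C_0$ is positive
semidefinite, then \eqref{eq:dual} gives $\theta_t=s_t$ and
$\eta_tC_t=P_t$ for all $t$.
\end{prop}

\begin{proof}
Assume this at time $t-1$, with $P_{t-1}$ positive semidefinite. Then
$M=\eta_tC/(1-\eta_t)$ by \eqref{eq:trans} and \eqref{eq:rates}, and
\eqref{eq:dual} reads $\eta_tC_t=M(\Id+IM)^{-1}$. The inverse exists
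because $IM$, a product of two positive semidefinite matrices, has
nonnegative eigenvalues. The result equals
$M^{1/2}(\Id+M^{1/2}IM^{1/2})^{-1}M^{1/2}$, so it is positive
semidefinite. Lemma~\ref{lem:key} does not require $F$ or $M$ to be
invertible, and gives $P_t(\Id+IM)=P_t+KHM=M$. Hence $P_t=\eta_tC_t$, and
$\theta_t=s_t$ follows from $P_tg(y_t)=Ke(y_t)$.
\end{proof}

\begin{thebibliography}{AGCS26}

\bibitem[AGCS26]{AGCS26}
H.~Abdi, P.~Ghezelbash, A.~Cangelosi, and M.~Sun.
KPG: Kalman policy gradient. arXiv:2612.03626, 2026.

\bibitem[Ama98]{Ama98}
S.~Amari. Natural gradient works efficiently in learning.
\emph{Neural Computation}, 10:251--276, 1998.

\bibitem[AM79]{AM79}
B.~D.~O. Anderson and J.~B. Moore.
\emph{Optimal Filtering}. Prentice-Hall, 1979.

\bibitem[Bro86]{Bro86}
L.~D. Brown. \emph{Fundamentals of Statistical Exponential Families}.
IMS Lecture Notes--Monograph Series 9, 1986.

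\bibitem[CM44]{CM44}
R.~H. Cameron and W.~T. Martin.
Transformations of Wiener integrals under translations.
\emph{Annals of Mathematics}, 45:386--396, 1944.

\bibitem[Fah92]{Fah92}
L.~Fahrmeir. Posterior mode estimation by extended Kalman filtering for
multivariate dynamic generalized linear models.
\emph{J. Amer. Statist. Assoc.}, 87:501--509, 1992.

\bibitem[JCM24]{JCM24}
M.~Jones, P.~Chang, and K.~Murphy.
Bayesian online natural gradient (BONG).
\emph{NeurIPS}, 2024. arXiv:2405.19681.

\bibitem[Liu26]{Liu26}
C.~Liu, W.~Cao, Z.~Sun, et al.
Natural gradient Bayesian filtering: geometry-aware filter for dynamical
systems. arXiv:2605.02306, 2026.

\bibitem[Oll18]{Oll18}
Y.~Ollivier. Online natural gradient as a Kalman filter.
\emph{Electronic Journal of Statistics}, 12:2930--2961, 2018.

\bibitem[Oll19]{Oll19}
Y.~Ollivier. The extended Kalman filter is a natural gradient descent in
trajectory space. arXiv:1901.00696, 2019.

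\bibitem[Wij73]{Wij73}
R.~A. Wijsman. On the attainment of the Cram\'er--Rao lower bound.
\emph{Annals of Statistics}, 1:538--542, 1973.

\end{thebibliography}
}

\end{document}
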